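\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Poisson-Sampled Fr\'echet Means of Gaussian-Driven Fields\\ in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a random field confined to one geodesic, Ghatak showed that the mean-square error of a Poisson-sampled Fr\'echet mean is a correlation floor plus a Poisson term. We remove the geodesic restriction. The decomposition persists as an inequality, with the same coefficients, for every square-integrable field in every separable Hadamard space. Our main theorem bounds the floor when the marks are arbitrary measurable, location-dependent functions of a Gaussian field with $k$ components. Up to a factor of order $\log(2k)$, the floor is at most the root-mean-square second moment of the marks times the operator norm of the Gaussian correlation kernel. No smoothness, mixing, finite dimension of the mark space, or lower curvature bound is required. For a stationary Gaussian field, the worst-case error is of the order of the inverse window volume if and only if the spectral density is bounded. On Hadamard manifolds of bounded curvature, under integrable correlations, we also obtain the exact large-window constant and a spatial central limit theorem. These apply to the univariate Fisher--Rao manifold and to the affine-invariant covariance manifold.
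\end{abstract}

\section{Introduction}

Suppose that sensors at the points of a Poisson process observe a common random field whose values are probability distributions, covariance matrices, or trees. Their Fr\'echet mean has two sources of error. Only finitely many locations are observed, and all of them see the same realization of the field.

Ghatak \cite[Theorem~5.1]{ghatak} separated these effects when the field stays on one geodesic. The mean-square error in a window $B$ with mean count $m_B$ is then
\begin{equation}\label{eq:source}
 C_B+(V_B-C_B)H(m_B),\qquad H(m):=\EE[N^{-1}\mid N>0],\quad N\sim\operatorname{Poisson}(m),
\end{equation}
where $V_B$ is the variance of a mark and the \emph{correlation floor} $C_B$ is the averaged covariance of the arclength coordinate. For stationary fields with integrable covariance, the error is of order $|B|^{-1}$, and Gaussian fields satisfy a central limit theorem \cite[Corollary~5.3 and Theorem~5.4]{ghatak}. Fields that leave a geodesic are posed there as the next problem.

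The difficulty is the floor. In a general Hadamard space it is a supremum over the space, which cannot be expanded into covariances. We bound it using the joint Gaussian law of the field that drives the marks.

\paragraph{Relation to existing theory.}
For independent observations, dimension-free bounds of order $1/n$ are proved in \cite{lprs,escande,brunel,schotz}. Boukhateb, Brunel and Stromme \cite{bbs} obtain the optimal constant, relative to the Fr\'echet variance, in every Hadamard space.

The closest work on dependent observations is by Rico and Sch\"otz \cite{rico}. They prove a coupling bound for arbitrary joint laws and evaluate it under local dependence and under a transport condition. The latter covers bi-Lipschitz images of Gaussian sequences and gives the rate $1/n$ when the absolute correlations have bounded row sums. For Gaussian-driven data, at the price of a larger constant, we allow all measurable maps and replace the row sums by the operator norm. The second change can improve the rate from $n^{-1/2}$ to $n^{-1}$; see the discussion after Corollary~\ref{cor:fixed}. For real-valued marks, the operator-norm bound follows from Hermite expansions \cite{guo}, which are unavailable in a metric space.

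Poisson sampling of real fields is treated in \cite{karr,garner}, and limit theorems for functions of Gaussian fields in \cite{breuer,arcones}. Central limit theorems for dependent data on manifolds are known for Markov chains \cite{abuqrais} and for local regression on mixing fields \cite{chouaf}.

Our results are the following.
\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.4em]
\item We define the floor intrinsically and show that \eqref{eq:source} is an upper bound for every square-integrable field (Theorem~\ref{thm:decomp}). This step is a short consequence of the independent-sample theory.

\item The main result, Theorem~\ref{thm:main}, concerns marks $f_x(\xi(x))$, where $\xi$ is a standardized $\R^k$-valued Gaussian field and $f$ is only measurable. In every separable Hadamard space,
\[
 C_B\le 1000\log_2(2k)\,\rho_B V_B^*.
\]
Here $\rho_B$ is the norm of the correlation operator of $\xi$ in the window, and $V_B^*$ is the root-mean-square of the local second moments, equal to $V_B$ for stationary marks. For $k=1$ and Lipschitz maps, we also give a bound with the optimal constant.

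\item For stationary $\xi$, we determine the worst-case large-window error up to a factor $1000\log_2(2k)$. It has order $|B|^{-1}$ exactly when $\xi$ has a bounded spectral density (Theorem~\ref{thm:spectral}).

\item On Hadamard manifolds of bounded curvature, we identify the exact constant and the limit law for stationary Gaussian-driven marks with integrable correlations (Theorem~\ref{thm:clt}).
\end{enumerate}

The proof of the main theorem repeatedly replaces the Gaussian field by its posterior mean given a small random sample. Each replacement has a controlled cost and shrinks the variance of the field. At locations where this variance has become small, the conditional mark law is a smooth function of the field, however rough $f_x$ is. These locations are set aside and are handled together at the end by It\^o's formula. We borrow three devices: replace-one stability \cite{bousquet}, used for Fr\'echet means in \cite{escande,brunel,schotz,rico}; the Gaussian rotation of Maurey and Pisier \cite{pisier}; and the pigeonhole choice of a sample size from pinning arguments \cite{montanari,raghavendra}.

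\paragraph{Organization.}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:decomp} proves the decomposition. Section~\ref{sec:finite} contains the main estimate for finitely many locations, and Section~\ref{sec:fields} applies it to spatial fields. Section~\ref{sec:manifold} treats manifolds, and Section~\ref{sec:discussion} describes the limits of the results.

\section{Hadamard barycenters and the sampled field}\label{sec:model}

\subsection{The excess Fr\'echet functional}

Let $(\M,d)$ be a separable Hadamard space. All probability measures on $\M$ have finite second moments. Write $F_\nu(q):=\int d^2(p,q)\nu(\dd p)$, let $b(\nu)$ be its unique minimizer, and set $\Var(\nu):=F_\nu(b(\nu))$. We use the variance and quadruple inequalities \cite[Propositions~4.4 and~2.4]{sturm}:
\begin{gather}
 F_\nu(q)-\Var(\nu)\ge d^2(q,b(\nu)),\label{eq:var}\\
 p\mapsto d^2(p,q)-d^2(p,q')\quad\text{is $2d(q,q')$-Lipschitz}.\label{eq:quad}
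\end{gather}
For $o\in\M$, define
\[
 \Delta_o(\nu):=F_\nu(o)-\Var(\nu)=\sup_q\,[F_\nu(o)-F_\nu(q)],
 \qquad
 \Psi_o(\nu):=4\Delta_o\Bigl(\frac{\nu+\delta_o}{2}\Bigr).
\]
Both are suprema of affine functions of $\nu$, so Jensen's inequality applies to them. Both vanish if $b(\nu)=o$. The advantage of $\Psi_o$ is that it is also defined on signed measures $\nu\ge-\delta_o$ of total mass one.

The functions $F_\nu(o)^{1/2}$ and $\Var(\nu)^{1/2}$ are $1$-Lipschitz in $\nu$ for the Wasserstein distance $W_2$. Hence, for random probability measures with $\EE F_\nu(o)<\infty$,
\begin{equation}\label{eq:cont}
 \EE W_2^2(\nu_n,\nu)\to0\quad\Longrightarrow\quad \EE\Psi_o(\nu_n)\to\EE\Psi_o(\nu).
\end{equation}
For a signed measure $h$ of mass zero, let $\|h\|$ be the supremum of $\int\chi\,\dd h$ over $1$-Lipschitz $\chi:\M\to\R$. Thus $\|\delta_p-\delta_q\|=d(p,q)$.

\begin{lemma}[Comparison and smoothness]\label{lem:basic}
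For probability measures $\nu,\nu'$,
\begin{gather}
 d^2(b(\nu),o)\le\Delta_o(\nu)\le\Psi_o(\nu)\le2F_\nu(o),\label{eq:compare}\\
 \Delta_o(\nu')\le F_{\nu'}(o)-F_{\nu'}(b(\nu))+\|\nu'-\nu\|^2.\label{eq:smooth}
\end{gather}
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:compare} is \eqref{eq:var}, and the last holds because variances are nonnegative. If $q$ is the midpoint of $o$ and $b(\nu)$, the CAT(0) inequality gives $F_\nu(q)+d^2(o,q)\le\frac12F_\nu(o)+\frac12\Var(\nu)$. Therefore
\[
 \Psi_o(\nu)\ge2[F_\nu(o)-F_\nu(q)-d^2(o,q)]\ge\Delta_o(\nu).
\]
Finally, put $t=d(b(\nu),b(\nu'))$. By \eqref{eq:var} for $\nu$ and \eqref{eq:quad},
\[
 F_{\nu'}(b(\nu))-F_{\nu'}(b(\nu'))\le-t^2+2t\|\nu'-\nu\|\le\|\nu'-\nu\|^2,
\]
which is \eqref{eq:smooth}.
\end{proof}

\subsection{The finite-window model}

Let $\Phi$ be a Poisson process on $\R^s$ with diffuse intensity measure $\Lambda$. Let $B$ be a bounded Borel set with $0<m_B:=\Lambda(B)<\infty$, and put $w:=\Lambda(\cdot\cap B)/m_B$ and $N_B:=|\Phi\cap B|$. Let $P$ be a jointly measurable $\M$-valued field, independent of $\Phi$, with $\int\EE d^2(P(x),o)w(\dd x)<\infty$. Its occupation measure and its population target are
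\[
 L_B:=\int\delta_{P(x)}\,w(\dd x),\qquad b_B:=b(\EE L_B).
\]
On $\{N_B>0\}$, let $\widehat b_B$ be the empirical barycenter of the marks $P(x)$, $x\in\Phi\cap B$. We study
\[
 \mathcal R_B:=\EE[d^2(\widehat b_B,b_B)\mid N_B>0].
\]
With $v(x):=\EE d^2(P(x),b_B)$, define
\[
 V_B:=\int v\,\dd w,\qquad V_B^*:=\Bigl(\int v^2\,\dd w\Bigr)^{1/2},\qquad
 C_B:=\EE\Delta_{b_B}(L_B)=V_B-\EE\Var(L_B).
\]
If $P(x)=\gamma(Y(x))$ for a unit-speed geodesic $\gamma$, then $C_B$ is the variance of $\int Y\,\dd w$. In that case $V_B$ and $C_B$ are the quantities in \eqref{eq:source}.

\section{The correlation decomposition for general fields}\label{sec:decomp}

For identically distributed observations, the bound on the squared distance implied by the next lemma is due to \cite[Theorem~5.1]{bbs}. We need it for the larger quantity $\Delta_o$, so we include a proof.

\begin{lemma}[Independent marks]\label{lem:iid}
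If $Y_1,\dots,Y_n$ are independent and each has barycenter $o$, then
\[
 \EE\Delta_o\Bigl(\frac1n\sum_i\delta_{Y_i}\Bigr)\le\frac1{n^2}\sum_i\EE d^2(Y_i,o).
\]
\end{lemma}

\begin{proof}
Put $\nu_j=n^{-1}(\sum_{i\le j}\delta_{Y_i}+(n-j)\delta_o)$ and $q=b(\nu_{j-1})$. By \eqref{eq:smooth},
\[
 \Delta_o(\nu_j)\le\Delta_o(\nu_{j-1})+\frac{d^2(Y_j,o)-d^2(Y_j,q)+d^2(o,q)}n+\frac{d^2(Y_j,o)}{n^2}.
\]
Since $Y_j$ is independent of $q$, the middle term has nonpositive mean by \eqref{eq:var}. Sum over $j$.
\end{proof}

\begin{theorem}[Correlation decomposition]\label{thm:decomp}
In every separable Hadamard space,
\begin{equation}\label{eq:decomp}
 \mathcal R_B\le C_B+(V_B-C_B)H(m_B).
\end{equation}
Equality holds for geodesic fields and in Hilbert spaces. If $\M$ is a Riemannian Hadamard manifold and $Y(x):=\Log_{b_B}P(x)$, then
\begin{equation}\label{eq:twopoint}
 C_B\le\iint\tr\Cov(Y(x),Y(y))\,w(\dd x)w(\dd y).
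\end{equation}
\end{theorem}

\begin{proof}
Given the field and $N_B=n$, the marks are independent with law $L_B$. Let $\widehat L_n$ be their empirical measure. Lemma~\ref{lem:iid} with $o=b(L_B)$ gives $\EE[\Var(\widehat L_n)\mid P]\ge(1-1/n)\Var(L_B)$. Thus
\[
 \EE d^2(b(\widehat L_n),b_B)\le\EE\Delta_{b_B}(\widehat L_n)=V_B-\EE\Var(\widehat L_n)\le C_B+\frac{V_B-C_B}n.
\]
Averaging over $n$ proves \eqref{eq:decomp}. Both inequalities are identities in a Hilbert space, and hence also on a geodesic.

On a Hadamard manifold, $\Log_{b_B}$ is $1$-Lipschitz and preserves distances from $b_B$. Hence
\[
 d^2(p,b_B)-d^2(p,q)\le2\langle\Log_{b_B}p,\Log_{b_B}q\rangle-|\Log_{b_B}q|^2,
\]
so $\Delta_{b_B}(L_B)\le|\int Y\,\dd w|^2$. The first-order condition at $b_B$ says that $\int Y\,\dd w$ is centered, and \eqref{eq:twopoint} follows.
\end{proof}

\section{Convex functionals of a finite Gaussian family}\label{sec:finite}

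In this section, $B$ is a set of $n$ points and $w$ is uniform. Fix any $o\in\M$ and measurable maps $f_x:\R^k\to\M$. With $Z$ a standard Gaussian vector in $\R^k$, put
\[
 v(x):=\EE d^2(f_x(Z),o)<\infty,\qquad V(D):=\int_Dv\,\dd w,\qquad V^*:=\Bigl(\int v^2\,\dd w\Bigr)^{1/2}.
\]
Let $\kappa_x(z,\Sigma)$ be the law of $f_x(z+\Sigma^{1/2}Z)$, and let $Q:=\int\kappa_x(0,I)\,w(\dd x)$.

A \emph{family} is a collection $\zeta=(\zeta_x)_{x\in B}$ of centered, jointly Gaussian vectors in $\R^k$ with $\Cov\zeta_x\preceq I$. We write $\zeta_x=A_x\eta$, where $\eta$ is a standard Gaussian vector of some finite dimension. The random measure
\[
 L[\zeta]:=\int\kappa_x(\zeta_x,I-A_xA_x^\top)\,w(\dd x)
\]
has mean $Q$. If $\Cov\zeta_x=I$ for all $x$, it is the empirical measure of the marks $f_x(\zeta_x)$. A function $r\ge0$ \emph{dominates} $\zeta$ on $G\subset B$ if
\begin{equation}\label{eq:dom}
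 \EE\Bigl(\int_G\langle u_x,\zeta_x\rangle w(\dd x)\Bigr)^2\le\int_Gr(x)|u_x|^2w(\dd x)
 \qquad\text{for all deterministic }(u_x).
\end{equation}
By taking adjoints, a constant $\rho$ dominates $\zeta$ on $G$ if and only if $\int_GA_x^\top A_x\,w(\dd x)\preceq\rho I$.

\subsection{Gaussian smoothing}

In Lemmas~\ref{lem:energy}--\ref{lem:contract}, the maps $f_x$ take values in a finite set $\M_0\ni o$. Let $\mathcal D$ be the simplex of signed measures $\nu\ge-\delta_o$ on $\M_0$ with mass one. Call a smooth function $\psi$ on $\mathcal D$ \emph{admissible} if
\[
 0\le\mathcal H_\nu[h]:=\tfrac12\mathrm D^2\psi(\nu)[h,h]\le\|h\|^2
\]
for all $\nu\in\mathcal D$ and all $h$ of mass zero. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
 |\mathrm D^2\psi(\nu)[h,h']|\le2\|h\|\,\mathcal H_\nu[h']^{1/2}\le2\|h\|\|h'\|.
\end{equation}

The function $\Psi_o$ is a uniform limit of admissible functions. Indeed, convexity and \eqref{eq:smooth} give
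\[
 0\le\Psi_o(\nu+h)+\Psi_o(\nu-h)-2\Psi_o(\nu)\le2\|h\|^2\qquad(\nu\pm h\in\mathcal D).
\]
These inequalities pass to the smooth functions $\nu\mapsto\EE\Psi_o((1-\varepsilon)\nu+\varepsilon U)$, where $U$ has a smooth density compactly supported in the relative interior of $\mathcal D$. We fix an admissible $\psi$ and write $J(\zeta):=\EE\psi(L[\zeta])$.

\begin{lemma}[Energy of the smoothed part]\label{lem:energy}
Suppose that $\Cov\zeta_x\preceq I/2$ on $G$ and that $r$ dominates $\zeta$ on $G$. Put
\[
 \beta:=2\int_Grv\,\dd w,\qquad
 \mu_t(y):=\int_G\kappa_x(A_xy,I-tA_xA_x^\top)\,w(\dd x),\quad 0\le t\le1.
\]
Then
\begin{equation}\label{eq:energy}
 \EE\sup_{\nu\in\mathcal D}\sum_l\mathcal H_\nu\bigl[(\partial_l\mu_t)(\sqrt t\,\eta)\bigr]\le\beta.
\end{equation}
If $G=B$, then $J(\zeta)\le\psi(Q)+\beta$.
\end{lemma}

\begin{proof}
Write $\mathcal H_\nu[h]=|Th|^2$ with $T$ linear, and set $\varphi(p):=T(\delta_p-\delta_o)$. Then $\varphi$ is a $1$-Lipschitz map from $\M_0$ to a Euclidean space, $\varphi(o)=0$, and $Th=\int\varphi\,\dd h$. Let $\Sigma_x=I-tA_xA_x^\top\succeq I/2$. The derivative of $z\mapsto\int\varphi\,\dd\kappa_x(z,\Sigma_x)$ at $z=A_xy$ is
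\begin{equation}\label{eq:U}
 U_x=\EE\bigl[\varphi(f_x(A_xy+\Sigma_x^{1/2}Z))Z^\top\bigr]\Sigma_x^{-1/2}.
\end{equation}
Applying \eqref{eq:dom} row by row gives
\begin{equation}\label{eq:rows}
 \sum_l\mathcal H_\nu[\partial_l\mu_t(y)]=\Bigl\|\int_GU_xA_x\,w(\dd x)\Bigr\|_\HS^2\le\int_Gr(x)\|U_x\|_\HS^2\,w(\dd x).
\end{equation}
The coordinates of $Z$ are orthonormal, so Bessel's inequality yields
\[
 \|U_x\|_\HS^2\le2\,\EE d^2(f_x(A_xy+\Sigma_x^{1/2}Z),o).
\]
This bound does not involve $\nu$, and its mean at $y=\sqrt t\,\eta$ is $2v(x)$. This proves \eqref{eq:energy}.

If $G=B$ and $W$ is a standard Brownian motion, then $\mu_t(W_t)$ is a bounded martingale. It starts at $Q$, and its value at time one has the law of $L[\zeta]$. It\^o's formula gives
\begin{equation}\label{eq:ito}
 J(\zeta)-\psi(Q)=\int_0^1\EE\sum_l\mathcal H_{\mu_t(W_t)}[\partial_l\mu_t(W_t)]\,\dd t,
\end{equation}
which is at most $\beta$.
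\end{proof}

\subsection{Replacement by a posterior mean}

Fix a family $\zeta$, a partition $B=D\cup G$, and an integer $m\ge1$. Let $X_1,\dots,X_{2m}$ have law $w$ and let $Z_1,\dots,Z_{2m}$ be standard Gaussian in $\R^k$, all independent of each other and of $\eta$. If $X_i\in D$, put
\[
 O_i:=A_{X_i}\eta+(I-A_{X_i}A_{X_i}^\top)^{1/2}Z_i,\qquad Y_i:=f_{X_i}(O_i).
\]
Otherwise put $O_i:=0$ and $Y_i:=o$. Thus $\EE d^2(Y_i,o)=V(D)$. Let $\mathcal G_j:=\sigma(X_i,O_i:i\le j)$, and define
\[
 \zeta^{(j)}_x:=\EE[\zeta_x\mid\mathcal G_j]\quad(x\in D),\qquad \zeta^{(j)}_x:=\zeta_x\quad(x\in G).
\]
Given $X=(X_i)$, this is again a family. Its covariances, and $J(\zeta^{(j)})$, are always computed conditionally on $X$.

\begin{lemma}[Cost of a replacement]\label{lem:replace}
Suppose that $\zeta$ satisfies the hypotheses of Lemma~\ref{lem:energy} on $G$. There is a deterministic $j\in\{m,\dots,2m-1\}$ such that
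\[
 J(\zeta)\le\EE J(\zeta^{(j)})+\frac{4V(D)}m+2\pi\sqrt{\frac{V(D)\beta}m}.
\]
\end{lemma}

\begin{proof}
\emph{Choice of $j$.} Let $g:=(\eta,Z_1,\dots,Z_{2m})$. Given $X$, the coordinates of each $O_i$ are linear forms in $g$. Let $\Pi_j$ be the orthogonal projection onto the span of the forms with $i\le j$. It depends only on $X_1,\dots,X_j$, and $\mathcal G_j$ is generated by these locations and $\Pi_jg$. Regard the $Y_i$ and $\mu(g):=\mu_1(\eta)$ as functions of $g$. For $m\le j<2m$, define elements of $\mathcal D$ by
\[
 \nu^\circ(g):=\frac1m\Bigl(\delta_o+\sum_{i<m}\delta_{Y_i}\Bigr)-w(G)\delta_o+\mu(g),
 \qquad
 \nu_j(g):=\nu^\circ(g)+\frac{\delta_{Y_j}-\delta_o}m.
\]
Define $M(g)\succeq0$ by $y^\top M(g)y=\mathcal H_{\nu^\circ(g)}[\mathrm D\mu(g)y]$. It does not depend on $j$, and $\EE\tr M(g)\le\beta$ by \eqref{eq:energy}. Since $\sum_j(\Pi_j-\Pi_{j-1})\preceq I$, we can fix $j\in\{m,\dots,2m-1\}$ with
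\begin{equation}\label{eq:pigeon}
 \EE\tr\bigl((\Pi_j-\Pi_{j-1})M(g)\bigr)\le\beta/m.
\end{equation}

\emph{Convexity.} We have $\EE[\nu_j(g)\mid\eta]=L[\zeta]$, so $J(\zeta)\le\EE\psi(\nu_j(g))$. Let $p_j$ be the conditional law of $Y_{j+1}$ given $\mathcal G_j$. Given $\mathcal G_j$ and $X_{j+1}=x\in D$, the vector $O_{j+1}$ is Gaussian with mean $\zeta_x^{(j)}$ and covariance $I-\Cov\zeta_x^{(j)}$. Hence
\[
 L[\zeta^{(j)}]=p_j-w(G)\delta_o+\mu(g).
\]
The tangent inequality for $\psi$ at $\nu_j(g)$, followed by symmetry in the indices $1,\dots,m-1,j$, gives
\begin{equation}\label{eq:gap}
 J(\zeta)-\EE J(\zeta^{(j)})\le\EE\,\mathrm D\psi(\nu_j(g))[\delta_{Y_j}-p_j].
\end{equation}

\emph{Rotation.} Let $g'$ be a copy of $g$ independent of $(X,g)$. For $0\le\theta\le\pi/2$, put
\[
 g_\theta:=\Pi_{j-1}g+(\Pi_j-\Pi_{j-1})(g\cos\theta+g'\sin\theta)+(I-\Pi_j)g'.
\]
Given $X$, the vector $g_\theta$ is standard Gaussian. It is independent of its $\theta$-derivative $\dot g_\theta$, which has covariance $\Pi_j-\Pi_{j-1}$. Set $h:=\delta_{Y_j}-\delta_{Y_{j+1}}$, with both marks evaluated at $g$.

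The vectors $g_0$ and $g$ produce the same first $j$ observations, and hence the same $Y_j$ and $p_j$. We may therefore replace $g$ by $g_0$ in \eqref{eq:gap}. Since $\nu_j(g_0)$ is determined by $\mathcal G_j$ and $g'$, the right side of \eqref{eq:gap} equals $\EE\,\mathrm D\psi(\nu_j(g_0))[h]$.

At the other endpoint, $\nu^\circ(g_{\pi/2})$ is determined by $\mathcal G_{j-1}$ and $g'$. Given these, $Y_j$ and $Y_{j+1}$ have the same law. Thus $\EE\,\mathrm D\psi(\nu^\circ(g_{\pi/2}))[h]=0$.

Join $\nu_j(g_0)$ to $\nu^\circ(g_0)$ by a segment, and then follow $\theta\mapsto\nu^\circ(g_\theta)$. The marks $Y_1,\dots,Y_{m-1}$ are constant on the second path, so its velocity is $\mathrm D\mu(g_\theta)\dot g_\theta$. By \eqref{eq:cs},
\[
 \bigl|\mathrm D\psi(\nu_j(g_0))[h]-\mathrm D\psi(\nu^\circ(g_{\pi/2}))[h]\bigr|
 \le2\|h\|\Bigl(\frac{d(Y_j,o)}m+\int_0^{\pi/2}\bigl(\dot g_\theta^\top M(g_\theta)\dot g_\theta\bigr)^{1/2}\dd\theta\Bigr).
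\]
Here $\EE\|h\|^2\le4V(D)$. Moreover, $\EE\,\dot g_\theta^\top M(g_\theta)\dot g_\theta\le\beta/m$ by conditional independence and \eqref{eq:pigeon}. Cauchy--Schwarz completes the proof.
\end{proof}

Write $\tau(\zeta,D):=\int_D\tr\Cov\zeta_x\,w(\dd x)$.

\begin{lemma}[Contraction of the variance]\label{lem:contract}
If a constant $\rho$ dominates $\zeta$ on $D$, then it dominates $\zeta^{(j)}$ on $D$ for every $X$, and
\[
 \EE\tau(\zeta^{(j)},D)\le j\rho\,\tau(\zeta,D).
\]
\end{lemma}

\begin{proof}
The first claim holds because conditional expectation contracts $L^2$. Condition on $X$ and put $K:=\Cov(\EE[\eta\mid\mathcal G_j])$. Then
\[
 \tau(\zeta^{(j)},D)=\tr\Bigl(K\int_DA_x^\top A_x\,w(\dd x)\Bigr)\le\rho\tr K.
\]
For $X_i\in D$, express $O_i$ in an eigenbasis of $A_{X_i}A_{X_i}^\top$. Its coordinates have the form $\langle a,\eta\rangle+(1-|a|^2)^{1/2}\varepsilon$, with independent standard noises $\varepsilon$, and the numbers $|a|^2$ sum to $\tr A_{X_i}A_{X_i}^\top$.

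Reveal these scalar observations one at a time. If the current conditional covariance of $\eta$ is $\Sigma\preceq I$, the next observation lowers its trace by
\[
 \frac{a^\top\Sigma^2a}{a^\top\Sigma a+1-|a|^2}\le\frac{a^\top\Sigma a}{a^\top\Sigma a+1-|a|^2}\le|a|^2.
\]
The decrease is zero if the denominator vanishes. The total decrease is $\tr K$, so
$\tr K\le\sum_{i\le j}\mathbf 1_D(X_i)\tr A_{X_i}A_{X_i}^\top$. Take expectations.
\end{proof}

\subsection{Iteration}

We now allow arbitrary measurable $f_x$ with $v(x)<\infty$. Put $c_k:=1000\log_2(2k)$.

\begin{proposition}[Finite Gaussian families]\label{prop:finite}
Let $\xi$ be a family with $\Cov\xi_x=I$ for all $x$, dominated on $B$ by a constant $\rho$. Then
\[
 \EE\Psi_o(L[\xi])\le\Psi_o(Q)+c_k\rho V^*.
\]
\end{proposition}

\begin{proof}
If $\rho>1/8$, then \eqref{eq:compare} bounds the left side by $2V^*\le16\rho V^*$. Assume $\rho\le1/8$. By separability, each $f_x$ is a limit in Gaussian $L^2$ of finite-valued maps. In view of \eqref{eq:cont}, it suffices to prove $J(\xi)\le\psi(Q)+c_k\rho V^*$ for finite-valued maps and admissible $\psi$.

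Take $m=\lfloor1/(8\rho)\rfloor$, so that $2m\rho\le1/4$ and $1/m\le16\rho$. We apply Lemmas~\ref{lem:replace} and~\ref{lem:contract} repeatedly, each time conditionally on all locations drawn earlier.

\emph{First stage.} Make $\lceil\log_4(2k)\rceil\le\log_2(2k)$ replacements with $D=B$, for which $\beta=0$. Initially $\tau(\xi,B)=k$. The resulting family $\zeta^0$ is dominated by $\rho$ and satisfies
\begin{equation}\label{eq:stage1}
 J(\xi)\le\EE J(\zeta^0)+64\log_2(2k)\rho V^*,\qquad \EE\tau(\zeta^0,B)\le\tfrac12.
\end{equation}

\emph{Second stage.} Put $D_{-1}=B$. For $t=0,1,\dots$, set
\[
 D_t:=\{x\in D_{t-1}:\tr\Cov\zeta_x^t>\tfrac12\},\qquad G_t:=D_{t-1}\setminus D_t,
\]
and obtain $\zeta^{t+1}$ from $\zeta^t$ by a replacement with $D=D_t$.

We check the hypotheses on $G=G_0\cup\dots\cup G_t$. Inductively, $\rho$ dominates $\zeta^t$ on $D_{t-1}$. The vectors indexed by $G_i$ are unchanged from step $i$ onward. Hence $\Cov\zeta_x^t\preceq I/2$ on $G$, and $\rho$ dominates $\zeta^t$ on each $G_i$ separately. Since $\sum_{i\ge0}1/((i+1)(i+2))=1$, Cauchy--Schwarz shows that the function equal to $(i+1)(i+2)\rho$ on $G_i$ dominates $\zeta^t$ on $G$. Thus Lemma~\ref{lem:replace} applies at every step, with
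\[
 \beta\le\beta_\infty:=2\rho\sum_{i\ge0}(i+1)(i+2)V(G_i).
\]

Lemma~\ref{lem:contract} gives $\EE\tau(\zeta^t,D_{t-1})\le4^{-t}/2$, so $\EE w(D_t)\le4^{-t}$. Since $V(D)\le V^*w(D)^{1/2}$ and $G_i\subset D_{i-1}$,
\[
 \EE V(D_t)\le2^{-t}V^*,\qquad
 \EE\beta_\infty\le2\rho V^*\sum_{i\ge0}(i+1)(i+2)2^{1-i}=64\rho V^*.
\]
Lemma~\ref{lem:replace} and Cauchy--Schwarz now give
\[
 \EE J(\zeta^t)-\EE J(\zeta^{t+1})\le64\rho V^*\bigl(2^{-t}+\pi2^{-t/2}\bigr).
\]
These bounds sum to less than $815\rho V^*$.

On $\{D_t=\varnothing\}$, Lemma~\ref{lem:energy} gives $J(\zeta^t)\le\psi(Q)+\beta_\infty$. The function $\psi$ is bounded, and $\PP(D_t\ne\varnothing)\le n4^{-t}\to0$. Letting $t\to\infty$ yields $\EE J(\zeta^0)\le\psi(Q)+879\rho V^*$. Together with \eqref{eq:stage1}, this proves the proposition.
\end{proof}

\begin{corollary}[Deterministic locations]\label{cor:fixed}
Let $\xi_1,\dots,\xi_n$ be jointly Gaussian standard vectors in $\R^k$ with joint covariance matrix $\Gamma$. Let $P_i=f_i(\xi_i)$ with $f_i$ measurable, and let $b$ be the barycenter of the average of their laws. If $\EE d^2(P_i,b)\le\sigma^2$ for all $i$, then the empirical barycenter satisfies
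\[
 \EE d^2(\widehat b_n,b)\le c_k\|\Gamma\|_{\mathrm{op}}\frac{\sigma^2}n.
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:compare} and Proposition~\ref{prop:finite} with $o=b$ and $\rho=\|\Gamma\|_{\mathrm{op}}/n$.
\end{proof}

For example, let $k=1$ and $\Gamma=\left(\begin{smallmatrix}I&O\\O^\top&I\end{smallmatrix}\right)$, where $O$ is orthogonal with entries $\pm\sqrt{2/n}$. Then $\|\Gamma\|_{\mathrm{op}}=2$, so the corollary gives the rate $n^{-1}$. The quantity $n^{-2}\sum_{i,j}|\Gamma_{ij}|$, which governs the transport bound in \cite{rico}, has order $n^{-1/2}$.

\section{Spatially correlated Gaussian-driven fields}\label{sec:fields}

Return to the model of Section~\ref{sec:model}. Let $\xi$ be a jointly measurable centered Gaussian field in $\R^k$, independent of $\Phi$, with $\Gamma(x,y):=\EE\xi(x)\xi(y)^\top$ and $\Gamma(x,x)=I$. We call $P$ \emph{Gaussian-driven} if
\[
 P(x)=f_x(\xi(x))
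\]
for a measurable map $(x,z)\mapsto f_x(z)\in\M$. The marginal laws and their barycenters may vary with $x$. Define
\[
 \rho_B:=\sup\Bigl\{\iint u(x)^\top\Gamma(x,y)u(y)\,w(\dd x)w(\dd y):\int|u|^2\dd w\le1\Bigr\}.
\]

\begin{theorem}[Spectral bound for the correlation floor]\label{thm:main}
For every Gaussian-driven field in every separable Hadamard space,
\[
 C_B\le c_k\rho_BV_B^*,\qquad
 \mathcal R_B\le c_k\rho_BV_B^*+V_BH(m_B),\qquad c_k=1000\log_2(2k).
\]
\end{theorem}

\begin{proof}
Assume $V_B^*<\infty$ and put $o=b_B$. Draw $X_1,\dots,X_n$ independently from $w$, independently of $\xi$. Let $\widehat L_n=n^{-1}\sum_i\delta_{P(X_i)}$ and $Q_n=\EE[\widehat L_n\mid X]$.

Let $E_x$ be the orthogonal projection, in the $L^2$ space of the field, onto the span of the coordinates of $\xi(x)$. Taking adjoints shows that $\rho_B=\|\int E_x\,w(\dd x)\|_{\mathrm{op}}$. Likewise, given $X$, the family $(\xi(X_i))_{i\le n}$ is dominated by $\rho_n:=\|n^{-1}\sum_iE_{X_i}\|_{\mathrm{op}}\le1$. Since $\|E_x\|_\HS^2=k$,
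\begin{equation}\label{eq:rho}
 \EE(\rho_n-\rho_B)^2\le\EE\Bigl\|\frac1n\sum_iE_{X_i}-\int E_x\,w(\dd x)\Bigr\|_\HS^2\le\frac kn.
\end{equation}
Jensen's inequality given the field, \eqref{eq:compare}, and Proposition~\ref{prop:finite} given $X$ yield
\[
 C_B\le\EE\Psi_o(\widehat L_n)\le\EE\Psi_o(Q_n)+c_k\,\EE\Bigl[\rho_n\Bigl(\frac1n\sum_iv(X_i)^2\Bigr)^{1/2}\Bigr].
\]
By Cauchy--Schwarz and \eqref{eq:rho}, the last expectation is at most $(\rho_B+\sqrt{k/n})V_B^*$.

The measure $Q_n$ is also the conditional mean of the empirical measure of the marks $f_{X_i}(Z_i)$, where the $Z_i$ are independent standard Gaussian vectors. These marks are independent with law $\EE L_B$. Jensen's inequality and Lemma~\ref{lem:iid}, applied to them together with $n$ copies of $o$, give $\EE\Psi_o(Q_n)\le V_B/n$.

Letting $n\to\infty$ proves the first bound. The second follows from Theorem~\ref{thm:decomp}.
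\end{proof}

For Lipschitz maps, the replacements are unnecessary and the numerical constant disappears.

\begin{proposition}[Lipschitz marks]\label{prop:lip}
If $f_x$ is $\ell(x)$-Lipschitz with $\ell\in L^2(w)$, then $C_B\le k\rho_B\int\ell^2\,\dd w$.
\end{proposition}

\begin{proof}
First work in the setting of Proposition~\ref{prop:finite}. Fix $0<a<1$, an admissible $\psi$, and finite-valued approximations $f'_x$ of $f_x$. Formulas \eqref{eq:U}--\eqref{eq:ito} hold for $f'$ and $\zeta=\sqrt a\,\xi$, with $r=\rho$ and $\Sigma_x=(1-ta)I$.

For a unit vector $u$, extend $\langle u,\varphi\rangle$ to a $1$-Lipschitz function $\chi$ on $\M$. Then $u^\top U_x$ is the gradient of a Gaussian convolution of $\chi\circ f'_x$. The same convolution of $\chi\circ f_x$ is $\ell(x)$-Lipschitz. Estimating the difference by the formula in \eqref{eq:U}, with $e_x(z):=d(f_x(z),f'_x(z))$, gives
\[
 \|U_x\|_{\mathrm{op}}\le\ell(x)+(1-a)^{-1/2}\bigl(\EE e_x^2(A_xy+\Sigma_x^{1/2}Z)\bigr)^{1/2}.
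\]
At $y=W_t$, the last term has mean square $\EE e_x^2(Z)/(1-a)$. Use $\|U_x\|_\HS^2\le k\|U_x\|_{\mathrm{op}}^2$ in \eqref{eq:rows} and \eqref{eq:ito}. Let $\psi\to\Psi_o$, then $f'\to f$, and finally $a\uparrow1$. By \eqref{eq:cont},
\[
 \EE\Psi_o(L[\xi])\le\Psi_o(Q)+k\rho\int\ell^2\,\dd w.
\]
Now repeat the proof of Theorem~\ref{thm:main}. We have $\EE[\rho_nn^{-1}\sum_i\ell(X_i)^2]\to\rho_B\int\ell^2\dd w$ by \eqref{eq:rho}, the bound $\rho_n\le1$, and the law of large numbers in $L^1$.
\end{proof}

\subsection{Stationary fields: when the inverse-volume rate holds}

Let $\Phi$ have constant intensity $\lambda$, and let $\Gamma(x,y)=\Gamma_0(x-y)$. Let $(B_R)$ be a Van Hove sequence, so that $|B_R|\to\infty$ and
\[
 \alpha_R(h):=|B_R\cap(B_R-h)|/|B_R|\longrightarrow1\qquad(h\in\R^s).
\]
Define
\[
 S:=\sup_u\iint u(x)^\top\Gamma_0(x-y)u(y)\,\dd x\,\dd y,
\]
where $u$ ranges over compactly supported functions with $\int|u|^2\le1$. Thus $S$ is the $L^2$ operator norm of convolution with $\Gamma_0$. It is finite exactly when $\xi$ has a bounded spectral density, and $S\le\int\|\Gamma_0(h)\|_{\mathrm{op}}\dd h$.

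\begin{theorem}[Worst-case large-window error]\label{thm:spectral}
Let $\mathcal R_R^*$ be the supremum of $\mathcal R_{B_R}$ over all separable Hadamard spaces and all fields driven by $\xi$ with $v\le1$. Then
\[
 S+\frac1\lambda\le\liminf_{R\to\infty}|B_R|\mathcal R_R^*\le\limsup_{R\to\infty}|B_R|\mathcal R_R^*\le c_kS+\frac1\lambda.
\]
In particular, $\mathcal R_R^*=O(|B_R|^{-1})$ if and only if $\xi$ has a bounded spectral density.
\end{theorem}

\begin{proof}
We have $\rho_B\le S/|B|$ and $mH(m)\to1$ as $m\to\infty$. The upper bound therefore follows from Theorem~\ref{thm:main}.

For the lower bound, take $\M=\mathbb C$ and $f_x(z)=e^{-i\langle\theta,x\rangle}a^*z$, where $\theta\in\R^s$ and $a\in\mathbb C^k$ is a unit vector. Then $v=1$, equality holds in \eqref{eq:decomp}, and
\[
 |B_R|C_{B_R}=\int a^*\Gamma_0(h)a\;\alpha_R(h)e^{-i\langle\theta,h\rangle}\dd h.
\]
By Plancherel's theorem, the supremum $S_R$ of this expression over $(\theta,a)$ is the norm of convolution with $\alpha_R\Gamma_0$. Testing on a fixed compactly supported $u$ and using dominated convergence gives $\liminf S_R\ge S$, also when $S=\infty$. Finally,
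\[
 |B_R|\mathcal R_R^*\ge S_R\bigl(1-H(\lambda|B_R|)\bigr)+|B_R|H(\lambda|B_R|).\qedhere
\]
\end{proof}

The theorem covers the nonintegrable correlation $\Gamma_0(h)=\sin(h)/h$ on $\R$, for which $S=\pi$.

The maps used for the lower bound are $1$-Lipschitz. Hence, for $k=1$, Proposition~\ref{prop:lip} shows that the supremum of $|B_R|C_{B_R}$ over all Hadamard spaces and $1$-Lipschitz maps converges to exactly $S$. If $\Gamma_0\ge0$, then $S=\int\Gamma_0$, so the Gaussian geodesic fields of \cite{ghatak} are asymptotically extremal in this class.

\section{Riemannian and information-geometric specializations}\label{sec:manifold}

\subsection{The exact constant and the limit law}

Keep the stationary setting, and assume $\int\|\Gamma_0(h)\|_{\mathrm{op}}\dd h<\infty$. Let $\M$ be a finite-dimensional Hadamard manifold with sectional curvature at least $-c^2$, where $c\ge0$. Let $P(x)=f(\xi(x))$, with $f$ measurable and $P(0)$ square-integrable with barycenter $b$. In $T_b\M$, put $Y(x):=\Log_bP(x)$ and
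\[
 \mathcal A:=\EE\operatorname{Hess}_b\tfrac12d^2(\cdot,P(0)),\qquad
 \Sigma_\lambda:=\int\EE[Y(h)Y(0)^\top]\,\dd h+\frac1\lambda\EE[Y(0)Y(0)^\top].
\]
The next proof combines the diagram method of \cite{breuer,arcones} with the usual linearization of an intrinsic mean \cite{bp}.

\begin{theorem}[Spatial central limit theorem]\label{thm:clt}
Both operators are finite, and $\mathcal A\succeq I$. Conditionally on $N_{B_R}>0$,
\[
 \sqrt{|B_R|}\,\Log_b\widehat b_{B_R}\Rightarrow\mathcal N(0,\mathcal A^{-1}\Sigma_\lambda\mathcal A^{-1}).
\]
Moreover, $|B_R|\mathcal R_{B_R}\to\tr(\mathcal A^{-1}\Sigma_\lambda\mathcal A^{-1})$.
\end{theorem}

\begin{proof}
\emph{The tangent average.} Let $u:\R^k\to\R$ be centered and square-integrable for the standard Gaussian law, and put $K_u(h):=\EE u(\xi(h))u(\xi(0))$. Gebelein's inequality \cite[Chapter~10]{janson} states that $|K_u(h)|\le\|\Gamma_0(h)\|_{\mathrm{op}}\|u\|_2^2$. By Campbell's formulas,
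\[
 T_R(u):=\frac1{\lambda\sqrt{|B_R|}}\sum_{x\in\Phi\cap B_R}u(\xi(x))
 \quad\text{has variance}\quad
 \int\alpha_RK_u+\frac{K_u(0)}\lambda.
\]
This variance converges to $\int K_u+K_u(0)/\lambda$, and is at most a constant times $\|u\|_2^2$, uniformly in $R$.

Suppose first that $u$ is a polynomial. Given $\xi$, the $i$th cumulant of the unnormalized sum is $\lambda\int_{B_R}u(\xi(x))^i\dd x$. By the law of total cumulance, each unconditional cumulant is a finite linear combination of integrals over $B_R^j$ of joint cumulants of polynomials in $\xi(x_1),\dots,\xi(x_j)$, one polynomial at each location. Wick's formula expresses these joint cumulants as finite linear combinations, over connected multigraphs, of products of entries of $\Gamma_0(x_i-x_{i'})$. All entries are bounded by one, so integration along a spanning tree bounds each term by $O(|B_R|)$. The cumulants of $T_R(u)$ of order at least three therefore tend to zero, and $T_R(u)$ is asymptotically normal. Density of polynomials and the uniform variance bound extend this to all $u$.

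Since $\EE Y(0)=0$ and $N_{B_R}/|B_R|\to\lambda$ in probability, the Cram\'er--Wold device shows that the sample average $\overline Y_R$ satisfies $\sqrt{|B_R|}\,\overline Y_R\Rightarrow\mathcal N(0,\Sigma_\lambda)$. The Hilbert case of Theorem~\ref{thm:decomp} gives $|B_R|\EE[|\overline Y_R|^2\mid N_{B_R}>0]\to\tr\Sigma_\lambda$. Hence $|B_R||\overline Y_R|^2$ is uniformly integrable.

\emph{Linearization.} Let $\mathsf H(y,p)$ be the Hessian of $\frac12d^2(\cdot,p)$ at $\Exp_by$, transported to $b$ along the radial geodesic. It is continuous, and Hessian comparison gives
\[
 I\preceq\mathsf H(y,p)\preceq(1+c|y|+c\,d(b,p))I.
\]
Put $y_R=\Log_b\widehat b_{B_R}$. The gradient of half the empirical Fr\'echet functional is $-\overline Y_R$ at $b$ and zero at $\widehat b_{B_R}$. Integrating between these points gives
\[
 \overline Y_R=\mathcal A_Ry_R,\qquad
 \mathcal A_R:=\frac1{N_{B_R}}\sum_{x\in\Phi\cap B_R}\int_0^1\mathsf H(ty_R,P(x))\,\dd t\succeq I.
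\]
Thus $|y_R|\le|\overline Y_R|\to0$ in probability.

By the variance bound above, the sample average of $\mathsf H(0,P(x))$ tends to $\mathcal A$ in probability. On $\{|y_R|\le\varepsilon\}$, it differs from $\mathcal A_R$ by at most the sample average of
\[
 \omega_\varepsilon(P(x)):=\sup_{|y|\le\varepsilon}\|\mathsf H(y,P(x))-\mathsf H(0,P(x))\|_{\mathrm{op}}.
\]
This average has mean $\EE\omega_\varepsilon(P(0))$, which tends to zero with $\varepsilon$ by dominated convergence. Therefore $\mathcal A_R\to\mathcal A$ in probability, and the limit law follows from Slutsky's theorem. The bound $|y_R|\le|\overline Y_R|$ gives uniform integrability, and hence convergence of the risk.
\end{proof}

The case $\M=\R$ with affine $f$ is \cite[Theorem~5.4]{ghatak}.

\subsection{Fisher--Rao manifolds}

The univariate Fisher--Rao manifold and the affine-invariant covariance manifold are homogeneous Hadamard manifolds, so their curvatures are bounded. Theorem~\ref{thm:clt} applies to both, and the marks may range over the whole manifold.

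For an explicit example, take the univariate manifold, whose curvature is $-1/2$. Let $\xi$ consist of two independent scalar fields with integrable correlation $\gamma_0$. Identify $T_b\M$ with $\R^2$ and set $P(x)=\Exp_b(\sigma\xi(x))$, with $\sigma>0$. Both the mean and the variance of the mark now fluctuate, and the barycenter is $b$ by symmetry. At distance $r$, the Hessian has eigenvalues $1$ and $(r/\sqrt2)\coth(r/\sqrt2)$. Rotational invariance gives $\mathcal A=aI$, and
\[
 |B_R|\mathcal R_{B_R}\longrightarrow\frac{2\sigma^2}{a^2}\Bigl(\int\gamma_0+\frac1\lambda\Bigr),\qquad
 a=\frac12+\frac12\EE\Bigl[\frac{\sigma|Z|}{\sqrt2}\coth\frac{\sigma|Z|}{\sqrt2}\Bigr]>1.
\]
Curvature reduces the correlation term and the Poisson term by the same factor $a^{-2}$.

\section{Discussion and limitations}\label{sec:discussion}

\subsection{Why the joint law is used}

Theorem~\ref{thm:main} cannot be derived from a general two-point inequality like \eqref{eq:twopoint}. Let $q$ be prime, and give the edges of the point--line incidence graph of $\mathbb F_q^2$ length $\pi/3$. Its cycles have length at least $2\pi$, so its Euclidean cone is a Hadamard space \cite[Theorem~II.3.14]{bh}. Place the points of $\mathbb F_q^2$ at distance one from the apex. Split $B$ into $q$ cells of equal mass, and give cell $t\in\mathbb F_q$ the mark $a+ta'$, where $a,a'$ are independent and uniform in $\mathbb F_q^2$.

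The cell marks are uniform and pairwise independent. By symmetry, $b_B$ is the apex and $V_B=1$. Yet all marks lie on one line, and the point at radius $1/2$ in the direction of that line is at squared distance $3/4$ from each of them. Thus $C_B\ge1/4$ for every $q$. On a manifold, \eqref{eq:twopoint} would give $C_B\le1/q$.

\subsection{What remains open}

The constant $1000$ has not been optimized. We do not know whether the factor $\log_2(2k)$ is necessary, or whether $V_B^*$ can be replaced by $V_B$ when the local second moments vary. Outside the flat case, our finite-window results are inequalities. The exact limit for an individual field is obtained only under the assumptions of Theorem~\ref{thm:clt}.

\section{Conclusion}

The separation into a correlation floor and a Poisson term extends from geodesics to all separable Hadamard spaces. For Gaussian-driven fields, the floor is controlled by the norm of the correlation operator, whatever the regularity of the mark maps. In the stationary case, a bounded spectral density is necessary and sufficient for a uniform inverse-volume rate.

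\end{document}
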